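# Counterfactual heritability: an upper bound within a factor 9/8 of the tight bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual heritability is only partially identified. Its tight lower bound is known, but for non-binary genotypes the upper bounds of Lei, Shi, Cao and Zhao (2026) can be too large by a factor approaching two. We obtain a new upper bound by replacing potential outcomes with Hermitian matrices. It never exceeds theirs, and it is at most 9/8 times the tight upper bound for every distribution of genotype, phenotype and covariates. No bound obtained from a convex function of the weighted phenotype quantiles has a better constant. We also give a closed-form bound with constant 7/6, and we find the tight bound exactly for binary traits under Mendelian segregation at unlinked loci.

## 1 Introduction

Heritability is meant to describe how much of the variation in a trait is caused by genes. Lei et al. (2026) made this causal reading precise by comparing an individual's phenotype with the one they would have had under a freshly drawn genotype. The two phenotypes are never observed together, so the resulting quantity $\xi$ can only be bounded. Their main result (Theorem 2.1) is the chain
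$$
\xi_l'\le \xi_l\le \xi\le\min\{\xi_u,\xi_u'\},\tag*{[1]}
$$
whose terms are recalled below. The lower bound $\xi_l$ is tight. The upper bounds carry no guarantee of accuracy once the genotype takes three values, and the authors point out that a tight version is an open problem.

The obstacle is the classical problem of minimizing the variance of a sum with given marginals (Wang, 2015). Gao, Ge and Qian (2025, Example 2.4) express the tight bound on heritability as a multi-marginal transport problem, which can be approximated numerically (see also Altschuler and Boix-Adserà, 2023). Explicit solutions require special marginals, such as normal distributions or monotone densities (Wang and Wang, 2016; Jakobsons, Han and Wang, 2016; Xiao and Yao, 2020). For arbitrary marginals, the main analytical tools are the convolution bounds (Blanchet et al., 2025; Liu, Liu and Teng, 2025). Worst-case guarantees are known for minimizing the maximum of the sum (Coffman and Yannakakis, 1984), which is a different objective.

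In this article we give upper bounds whose accuracy is guaranteed for all marginals. We regard random variables as diagonal matrices and drop the requirement that the matrices commute. The solution of Horn's eigenvalue problem makes this relaxation convex. We then round its solution to a genuine coupling, in the spirit of Goemans and Williamson (1995), and determine the exact worst-case loss.

## 2 Bounds on Counterfactual Heritability

### 2.1 Definitions and existing bounds

Let $G\in\mathcal G$ be the genotype, $X$ the covariates, $Y(g)$ the potential outcomes, and $Y=Y(G)$ the phenotype, with $0<\operatorname{Var}(Y)<\infty$. As in Lei et al. (2026), we assume
$$
G,\ G',\ \{Y(g):g\in\mathcal G\}\text{ are independent given }X,\qquad G'\overset d=G\mid X,\tag*{[C]}
$$
and define
$$
\xi=\frac{\operatorname{Var}(Y(G)-Y(G'))}{2\operatorname{Var}(Y)}.
$$
The *tight upper bound* $\xi^*$ is the supremum of $\xi$ over all models that satisfy [C] and reproduce the law of $(X,G,Y)$. We take $\mathcal G=\{1,\dots,n\}$ for now. Appendix A.4 extends Proposition 2.1 and Theorem 2.2 to arbitrary Borel $\mathcal G\subseteq\mathbb R^d$.

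Fix a value of $X$ and suppress it in the notation. Let $p_g$ be the probability of genotype $g$. Let $\mu_g$, $\sigma_g^2$ and $F_g^{-1}$ be the mean, variance and quantile function of $Y$ given that genotype. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and set
$$
q_g=p_g(F_g^{-1}-\mu_g),\qquad \check q_g(u)=q_g(1-u),\qquad a_g=\|q_g\|=p_g\sigma_g,\qquad \tau=\sum_gp_g\sigma_g^2 .
$$
Each $q_g$ lies in the cone $\mathcal Q$ of nondecreasing, mean-zero functions in $L^2(0,1)$. We append zero functions to $q=(q_1,\dots,q_n)$ when convenient. By Cauchy–Schwarz, $(\sum_ga_g)^2\le\tau$.

For a quantity $f$ that depends on $X$, put
$$
\Xi(f)=\frac{\mathrm E\{\operatorname{Var}(Y\mid X)\}-\mathrm E(f)}{\operatorname{Var}(Y)}.
$$
Lemma A.3 of Lei et al. (2026) says that
$$
\xi=\Xi\Big(\operatorname{Var}\Big\{\sum_gp_gY(g)\Bigm| X\Big\}\Big).\tag*{[2]}
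$$
Expanding the squares in their definitions, the bounds in [1] become
$$
\xi_l'=\Xi(\tau),\quad \xi_l=\Xi\Big(\Big\|\sum_gq_g\Big\|^2\Big),\quad \xi_u=\Xi\Big(\sum_ga_g^2+\sum_{g\ne h}\langle q_g,\check q_h\rangle\Big),\quad \xi_u'=\Xi(0).
$$
Here the event $G=G'$ contributes nothing to $\xi_u$, as in their proof and numerical example. This reading can only make $\xi_u$ smaller than their displayed formula.

By [2], the identified set of $\xi$ is $[\xi_l,\xi^*]$ (Lemma A.1), where
$$
\xi^*=\Xi(v),\qquad v(q)=\min\Big\{\mathrm E\Big(\sum_gZ_g\Big)^2: Z_g\overset d=q_g(U)\text{ for all }g\Big\},\tag*{[3]}
$$
and $U\sim\mathrm{Unif}[0,1]$. A simple general formula for $v$ should not be expected. For a fair binary trait, $4v$ is the minimum of $(\sum_g\pm p_g)^2$ over signs, which is the NP-hard partition problem.

### 2.2 Identifiable upper bounds

Our first bound is in closed form. Let $\Pi$ be the $L^2$ projection onto nondecreasing functions, that is, isotonic regression. For $i\ne j$, let $w_{ij}$ be the nondecreasing rearrangement of $q_i+\check q_j$, and define
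$$
\phi_{ij}=\Pi\Big(w_{ij}+\sum_{k\ne i,j}\check q_k\Big),\qquad c_{ij}=\|\phi_{ij}\|^2 .
$$
With the genotypes labelled so that $a_1\ge a_2\ge\cdots$, put
$$
c=c_{12},\qquad \delta=\sum_{k\ge3}a_k^2,\qquad \xi_c=\Xi(c).
$$
Opposing the two largest terms echoes the differencing method of Karmarkar and Karp (1982). The isotonic step is the one-dimensional Wasserstein projection in convex order of Alfonsi, Corbetta and Jourdain (2020).

**Proposition 2.1.** *Under [C], we have $\xi^*\le\xi_c\le\xi_u'$ and*
$$
\xi_c-\xi^*\le\frac{\mathrm E(\delta)}{\operatorname{Var}(Y)}\le\frac{\xi_u'-\xi_l'}{8},\qquad \xi_c-\xi_l'\le\frac76(\xi^*-\xi_l').
$$
*Neither $1/8$ nor $7/6$ can be reduced.*

Thus $\xi_c$ is tight whenever the law of $G$ given $X$ has at most two atoms, whatever its continuous part. In general $\delta\le p_{(3)}\tau$, where $p_{(3)}$ is the third largest genotype probability. For one SNP in Hardy–Weinberg equilibrium with minor allele frequency $f$ and constant $\sigma_g$, the error is at most $f^4$.

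For the main bound, divide $(0,1)$ into $N$ equal cells and let $q_g^N$ be the vector of cell averages of $q_g$. We identify vectors with step functions. For an $N\times N$ Hermitian matrix $A$, let $\lambda(A)$ be its nondecreasing vector of eigenvalues, and let $\|A\|^2=\operatorname{tr}(A^2)/N=\|\lambda(A)\|^2$. Define
$$
s_N(q)=\min\Big\{\Big\|\sum_gA_g\Big\|^2: A_g\text{ Hermitian},\ \lambda(A_g)=q_g^N\Big\},\qquad s=\sup_Ns_N,\qquad \xi_s=\Xi(s).\tag*{[4]}
$$
We call $\xi_s$ the *spectral bound*. By Lemma A.2, $s_N$ is the value of a convex quadratic program with $O(nN^2)$ variables and constraints, and $s$ is convex in $q$.

**Theorem 2.2.** *Under [C], we have*
$$
\xi\le\xi^*\le\xi_s\le\min\{\xi_u,\xi_c\}\le\min\{\xi_u,\xi_u'\}
$$
*and*
$$
\xi_s-\xi_l'\le\frac98(\xi^*-\xi_l').\tag*{[5]}
$$
*In particular, $\frac89\xi_s\le\xi^*\le\xi_s$. If $G$ takes at most three values given $X$, then [5] also holds with $\xi_l$ in place of $\xi_l'$.*

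*The constant is optimal among convex relaxations. There is a law with three genotypes and $\xi_l'=\xi_l=0$ under which $\Xi(f)\ge\frac98\xi^*>0$ for every convex $f:\mathcal Q^3\to\mathbb R$ with $f\le v$.*

Each $\Xi(s_N)$ is itself a valid upper bound, and $N=1$ gives $\xi_u'$. For a single SNP, the interval $[\xi_l,\xi_s]$ contains the identified set and is at most one eighth longer.

The partition obstacle disappears in an important genetic design. Suppose $X$ records the parental genotypes and $G$ consists of unlinked loci. By Mendel's laws, every positive $p_g$ is then a power of $1/2$, so the next result applies.

**Proposition 2.3.** *Let $Y\in\{0,1\}$. Suppose that, given $X$, the genotypes of positive probability can be labelled $1,\dots,n$ so that every ratio $p_{k-1}/p_k$ is an integer. Define $S_0=0$ and*
$$
S_k\overset d=F_{S_{k-1}}^{-1}(U)+p_k1\{U\le\mu_k\},\qquad k=1,\dots,n.
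$$
*Then $v=\operatorname{Var}(S_n)$, so [3] gives $\xi^*$ explicitly.*

Proofs are in the Appendix.

## 3 Connection with existing bounds

### 3.1 Comparison with the bounds of Lei et al.

Table 1 compares the bounds in four settings. The earlier upper bound is trivial or nearly trivial in all of them.

*Table 1: Bounds on counterfactual heritability.*

| Setting | $\xi_l$ | Tight $\xi^*$ | Spectral $\xi_s$ | Closed form $\xi_c$ | $\min\{\xi_u,\xi_u'\}$ |
|---|---|---|---|---|---|
| Example 3.1(a) | 0 | 1/2 | 1/2 | 1/2 | $1-1/n$ |
| Example 3.1(b) | 0 | 0.84 | 0.84 | 0.84 | 1 |
| Example 3.2 | 3/8 | 7/8 | 7/8 | 29/32 | 1 |
| Example 3.3 | 0 | 8/9 | 1 | 1 | 1 |

**Example 3.1.** For conditionally normal phenotypes, $q_g=a_g\Phi^{-1}$, and hence $c=(a_1-\sum_{k\ge2}a_k)_+^2$. This is the known value of $v$ (Xiao and Yao, 2020), so both new bounds are tight. In the table, $Y$ is standard normal and independent of $(X,G)$.

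- In (a) there are two equally likely strata. The genotype is constant in one and uniform on $n\ge2$ values in the other. The earlier bound is too large by a factor tending to two.
- In (b) there are no covariates. One genotype has probability $0.7$, and ten have probability $0.03$ each.

**Example 3.2.** Let both parents be heterozygous, and let $Aa$, $AA$ and $aa$ have disease probabilities $1/2$, $3/4$ and $1/4$. In Proposition 2.3, $S_3$ takes the values $1/4,1/2,3/4$ with probabilities $1/4,1/2,1/4$. Thus $v=1/32$ and $\xi^*=7/8$.

The spectral bound is already tight at $N=4$. Before centering, the sum in [4] is $P_1/2+P_2/4+P_3/4$, where the $P_i$ are projections of ranks $2,3,1$. The ranges of $P_1$ and $P_2$ share a line, and so do the kernels of $P_1$ and $P_3$. The sum therefore has one eigenvalue at least $3/4$ and one at most $1/4$, which gives $s_4\ge1/32$.

**Example 3.3.** Let $G$ be uniform on three values, and let $Y$ be an independent fair sign. A sum of three signs has absolute value at least one, and the coupling $(Y,-Y,Y)$ attains this. Hence $v=1/9$ and $\xi^*=8/9$. On the other hand, three planar reflections whose axes are $60^\circ$ apart sum to zero, so $\xi_s=1$. By Theorem 2.2, no distribution is worse for the spectral bound.

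### 3.2 Comparison with convolution bounds

The convolution bounds of Blanchet et al. (2025) rest on the following inequalities for the quantile function $\gamma$ of the sum:
$$
\int_b^{b+\ell}\check\gamma\le\sum_g\int_{b_g}^{b_g+\ell}\check q_g,\qquad b_g\ge0,\quad b=\sum_gb_g\le1-\ell .
$$
For eigenvalues, these are the inequalities of Thompson and Freede (1971) with consecutive indices. Applying them to $A_g\otimes I_k$ and using continuity shows that $\lambda(\sum_gA_g)$ satisfies all of them, with $q^N$ in place of $q$. A weak limit of the optimal spectra in [4] therefore satisfies them for $q$, and it has squared norm at most $s$. So no variance bound deduced from these inequalities alone improves on $s$.

## 4 Discussion

The spectral bound locates the upper end of the identified set within a factor $9/8$, assuming only [C] and a finite variance. It is not an exact formula for all marginals. Theorem 2.2 shows that any better guarantee must give up convexity in the quantile functions. The same results apply to the variance of any linear contrast of potential outcomes, since the proofs concern only [3].

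We have not determined whether $\xi_l$ can replace $\xi_l'$ in [5] when there are more than three genotypes. We have also not studied estimation from samples.

## Appendix A: Proofs

### A.1 Preliminary lemmas

We write $y\prec z$ when the vector $y$ is majorized by $z$. We use three standard facts (Bhatia, 1997, Chapters II and III).

- If $y\prec z$, then $y=Pz$ for a doubly stochastic $P$. In particular, $\|y\|\le\|z\|$.
- If $y\prec z$ and $y,z,\phi$ are nondecreasing, then $\langle\phi,y\rangle\le\langle\phi,z\rangle$.
- For Hermitian $A$ and $B$, the theorems of Lidskii and Ky Fan give
$$
\lambda(A)+\check\lambda(B)\prec\lambda(A+B)\prec\lambda(A)+\lambda(B).\tag*{[6]}
$$

**Lemma A.1.** *The functions $\sqrt v$, $\sqrt{s_N}$, $\sqrt s$ and $\sqrt{c_{ij}}$ are 1-Lipschitz for the distance $\sum_g\|q_g-\tilde q_g\|$. Equation [3] holds, and the identified set is $[\xi_l,\xi^*]$.*

*Proof.* For $v$, keep the copula fixed and use the triangle inequality. For $s_N$, and hence $s$, keep the eigenvectors fixed and note that cell averaging is a contraction. For $c_{ij}$, both rearrangement and $\Pi$ are contractions in $L^2$.

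Under [C], $Y(g)$ has conditional law $F_g$ whenever $p_g>0$. Conversely, any measurable family of couplings of these laws gives a compatible model, by drawing $G$ and $G'$ independently given $X$. The quantity $\mathrm E\{\sum_gq_g(U_g)\}^2$ is measurable in the value of $X$ and continuous on the compact set of copulas. It therefore has a measurable minimizer, and [2] gives [3]. Since [2] is affine in the coupling, mixing this minimizer with the comonotonic coupling fills $[\xi_l,\xi^*]$. ∎

The next lemma uses the following theorem of Knutson and Tao (1999, 2001). A *hive* of size $N$ is a real function on the vertices of an equilateral triangle of side $N$ divided into unit triangles. It must satisfy, in every unit rhombus, that the sum at the obtuse vertices is at least the sum at the acute vertices. Nonincreasing vectors $\alpha,\beta,\gamma\in\mathbb R^N$ are the spectra of some Hermitian $A,B,A+B$ if and only if some hive has increments $\alpha$ and then $\beta$ along two consecutive sides, and increments $\gamma$ along the third side, read from the same starting corner.

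For the behaviour of Horn's inequalities across dimensions, see Bercovici and Li (2006) and Johnston and McSwiggen (2024). We include the short argument that we need.

**Lemma A.2.** *The function $s_N$ is convex and is the value of a convex quadratic program of size $O(nN^2)$. Moreover, $s_N\le s_{kN}$ for all integers $k\ge1$, and $s\le v$.*

*Proof.* Call $(\alpha,\beta,\gamma)$ feasible if these are the spectra of some $A,B,A+B$. By conjugating one step at a time, $\gamma_n$ is the spectrum of a sum in [4] exactly when there are $\gamma_1=q_1^N,\gamma_2,\dots,\gamma_n$ with every $(\gamma_{i-1},q_i^N,\gamma_i)$ feasible. So $s_N$ is the minimum of $\|\gamma_n\|^2$ over $n-1$ hives. The constraints are jointly linear in the hives and $q$, which proves the first assertion.

Restrict a hive of size $kN$ to the sublattice of mesh $k$ and divide it by $k$. The result is a hive, because each large rhombus inequality is a sum of $k^2$ unit ones. Its boundary increments are block averages of the original increments. Averaging does not increase $\|\gamma_n\|$, so $s_N\le s_{kN}$.

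Finally, draw $M$ independent samples from an optimal coupling in [3]. Put the samples of $Z_g$ on the diagonal of a matrix $D_g$. Almost surely, $\|\sum_gD_g\|^2\to v$ and $\lambda(D_g)\to q_g$ in $L^2$. Replacing the ordered entries of $D_g$ by $q_g^M$ gives
$$
\sqrt{s_M}\le\Big\|\sum_gD_g\Big\|+\sum_g\|\lambda(D_g)-q_g^M\|\longrightarrow\sqrt v .
$$
Taking $M=kN$ and $k\to\infty$ gives $s_N\le v$. ∎

**Lemma A.3.** *Let $q_1,\dots,q_n\in\mathcal Q$ be step functions on $N$ equal cells, and let $i\ne j$. Then $c_{ij}\le s_N$. Furthermore, there are numbers $r_k\in[0,a_k]$ such that*
$$
v\le c_{ij}+\sum_{k\ne i,j}(a_k^2-r_k^2),\qquad \sum_{k\ne i,j}r_k\ge\|w_{ij}-\phi_{ij}\|.\tag*{[7]}
$$

*Proof.* Write $w=w_{ij}$, $\phi=\phi_{ij}$ and $b=\sum_{k\ne i,j}\check q_k$.

Let $\lambda(A_g)=q_g$ and $S=\sum_gA_g$. Since $A_i+A_j=S-\sum_{k\ne i,j}A_k$, [6] gives
$$
w\prec\lambda(A_i+A_j)\prec\lambda(S)-b .
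$$
As $\phi$ is the projection of $w+b$ onto a convex cone,
$$
\|\phi\|^2=\langle\phi,w+b\rangle\le\langle\phi,\lambda(S)\rangle\le\|\phi\|\,\|S\|.
$$
Hence $c_{ij}\le s_N$.

Now put $R=\phi-w$. The cumulative sums of $\phi$ form the greatest convex minorant of those of $w+b$. So on each level set of $\phi$, the vector $b-R=w+b-\phi$ has nonnegative initial sums and total zero. Both $b$ and $R$ are nonincreasing on that set, so $R\prec b$ there. Consequently $R=Pb$ for a block-diagonal doubly stochastic matrix $P$.

Draw $J$ uniformly from $\{1,\dots,N\}$. Choose $(Z_i,Z_j)$ as a function of $J$, with the required marginals and with $Z_i+Z_j=w(J)$. Given $J$, draw $J_k$ independently from row $J$ of $P$ for each $k\ne i,j$, and set $Z_k=\check q_k(J_k)$. Each $J_k$ is uniform, so this coupling is admissible in [3].

Let $r_k=\|P\check q_k\|\le a_k$. Given $J$, the sum $\sum_gZ_g$ has mean $w(J)+R(J)=\phi(J)$. Its expected conditional variance is $\sum_{k\ne i,j}(a_k^2-r_k^2)$. This proves the first part of [7]. The second is the triangle inequality for $R=\sum_{k\ne i,j}P\check q_k$. ∎

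Applying Lemma A.3 to $q^N$, letting $N\to\infty$ and using Lemmas A.1 and A.2, we obtain
$$
c_{ij}\le s\le v\le c_{ij}+\sum_{k\ne i,j}a_k^2\qquad\text{for all }q\in\mathcal Q^n.\tag*{[8]}
$$

**Lemma A.4.** *Let $A_1,\dots,A_n$ be Hermitian matrices of trace zero with $\sum_gA_g=0$, and let $q_g=\lambda(A_g)$. Then $v\le\frac19(\sum_ga_g)^2$. If $n\le3$, then $v\le\frac19\|\sum_gq_g\|^2$.*

*Proof.* Here $s_N=0$, so Lemma A.3 gives $\phi_{ij}=0$ for every pair. Put $d_{ij}=\|q_i+\check q_j\|$. For each pair there are then numbers $r_k\in[0,a_k]$ with
$$
v\le\sum_{k\ne i,j}(a_k^2-r_k^2),\qquad\sum_{k\ne i,j}r_k\ge d_{ij}.\tag*{[9]}
$$

*Three matrices.* In this case $v\le a_k^2-d_{ij}^2$ whenever $\{i,j,k\}=\{1,2,3\}$. Let $e_g=(q_g+\check q_g)/2$ and $o_g=(q_g-\check q_g)/2$. Every $e_g$ is orthogonal to every $o_h$, so $d_{ij}^2=\|e_i+e_j\|^2+\|o_i-o_j\|^2$. Summing over the three pairs gives
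$$
3v\le\Big\|\sum_go_g\Big\|^2-2\sum_g\|o_g\|^2-\Big\|\sum_ge_g\Big\|^2\le\frac13\Big\|\sum_go_g\Big\|^2\le\frac13\Big\|\sum_gq_g\Big\|^2 .
$$

*Any number of matrices.* Assume $n\ge4$ and $a_1\ge a_2\ge\cdots$. If $a_4=0$, then [9] gives $v\le a_3^2$, which suffices. Otherwise rescale so that $a_4=1$, and let $t=\sum_{k\ge5}a_k$. We omit all terms with $a_k=0$.

For $k\ge5$ we have $a_k^2-r_k^2\le a_k-r_k^2/a_k$, because $r_k\le a_k\le1$. For the pair $(1,2)$, Cauchy–Schwarz gives
$$
d_{12}^2\le(t+2)\Big(r_3^2+r_4^2+\sum_{k\ge5}r_k^2/a_k\Big),
$$
and the analogous inequality holds for the pair $(3,4)$. Thus [9] yields
$$
v\le a_3^2+1+t-\frac{d_{12}^2}{t+2},\qquad v\le a_1^2+a_2^2+t-\frac{d_{34}^2}{t+2}.\tag*{[10]}
$$
A third coupling makes $(Z_1,Z_2)$ and $(Z_3,Z_4)$ countermonotonic, with these two pairs and all remaining variables independent. It gives $v\le d_{12}^2+d_{34}^2+t$. Adding $t+2$ times each inequality in [10] eliminates $d_{12}$ and $d_{34}$:
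$$
v\le t+\kappa(a_1^2+a_2^2+a_3^2+1),\qquad\kappa=\frac{t+2}{2t+5}.\tag*{[11]}
$$

It remains to show that [10] or [11] is small enough. Put $\alpha=a_3\ge1$, $\eta=a_1+a_2-2\alpha\ge0$ and $z=1+t\ge1$. Then $\sum_ga_g=3\alpha+\eta+z$. Define
$$
D=9(\alpha^2+z)-\Big(\sum_ga_g\Big)^2=z(3-z)-6z(\alpha-1)-\eta(6\alpha+2z+\eta).
$$
If $D\le0$, the first inequality in [10] proves the claim.

Suppose $D>0$. Then $z<3$ and $6(\alpha-1)<3-z\le2$, so $\alpha<4/3$. Also $8\eta<z(3-z)\le9/4$, so $\eta<1/3$. Substitute $a_1^2+a_2^2\le(\alpha+\eta)^2+\alpha^2$ and $\kappa=(z+1)/(2z+3)$ into [11] to get
$$
v-\frac19\Big(\sum_ga_g\Big)^2\le\frac D9+\frac{z(\alpha^2-1)}{2z+3}+\kappa\eta(2\alpha+\eta)-\frac2{2z+3}.\tag*{[12]}
$$
The first three terms on the right are at most, respectively,
$$
\tfrac2{15}D,\qquad \tfrac2{15}\cdot6z(\alpha-1),\qquad \tfrac2{15}\eta(6\alpha+2z+\eta).
$$
For the second term this follows from $(\alpha+1)/(2z+3)\le7/15$. For the third it follows from $\kappa\le4/9$ and $4\alpha+14\eta\le10\le12z$. These three bounds add up to $\frac2{15}z(3-z)$.

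Finally, the inequality of arithmetic and geometric means gives $4z\cdot6(3-z)\cdot(2z+3)\le7^3$. Hence $z(3-z)(2z+3)<15$, and the right side of [12] is negative. ∎

### A.2 Proofs for the explicit bounds

*Proof of Proposition 2.3.* Gluing the successive couplings shows that $S_n$ has the law of $\sum_kp_kB_k$ for some coupling of $B_k\sim\mathrm{Bern}(\mu_k)$. Let $T_k=\sum_{j\le k}p_jB_j$ under an arbitrary coupling. We prove by induction that $\mathrm E(S_k-t)_+\le\mathrm E(T_k-t)_+$ for all real $t$. The step is a probabilistic form of a majorization lemma of Fulkerson and Ryser (1962).

Write $p=p_k$. By divisibility, $S_{k-1}$, $T_{k-1}$, $S_k$ and $T_k$ take values in $p\mathbb Z$. Both sides of the desired inequality are affine between points of this lattice, so we may assume $t\in p\mathbb Z$. For any $Z$ with values in $p\mathbb Z$,
$$
\begin{aligned}
\mathrm E(Z+pB_k-t)_+&=\mathrm E(Z-t)_++p\,\mathbb P(Z\ge t,\,B_k=1)\\
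&\ge\mathrm E(Z-t)_++p\{\mathbb P(Z\ge t)+\mu_k-1\}_+\\
&=\max\{\mathrm E(Z-t)_+,\ \mathrm E(Z+p-t)_+-p(1-\mu_k)\}.
\end{aligned}
$$
Equality holds when $Z$ and $B_k$ are countermonotonic, as in the definition of $S_k$. By the induction hypothesis, the last expression is no larger for $Z=S_{k-1}$ than for $Z=T_{k-1}$. This completes the induction.

Since $S_n$ and $T_n$ have the same mean, $S_n$ is smaller in convex order. Hence $\operatorname{Var}(S_n)\le\operatorname{Var}(T_n)$. ∎

*Proof of Proposition 2.1.* By [8], $0\le c\le v\le c+\delta$. Also
$$
\delta\le a_3\Big(\sum_ga_g-2a_3\Big)\le\frac18\Big(\sum_ga_g\Big)^2\le\frac\tau8 .
$$
Since $\mathrm E(\tau)/\operatorname{Var}(Y)=\xi_u'-\xi_l'$, the ordering and the additive bounds follow.

Oppositely ordered mean-zero functions have nonpositive inner product. Hence $\|\phi_{12}\|^2\le\langle\phi_{12},w_{12}\rangle$, and $c\le\|w_{12}\|^2\le a_1^2+a_2^2$.

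We claim that $7\delta\le(\sum_ga_g)^2-c$. This is clear if $a_3=0$. Otherwise rescale so that $a_3=1$, and put $t=\sum_{k\ge3}a_k\ge1$. The right side is at least $t^2+4t+2$, while $\delta\le\min\{t,1+(t-1)^2\}$. The claim follows from
$$
t^2+4t+2-7t=(t-1)(t-2),\qquad t^2+4t+2-7\{1+(t-1)^2\}=6(t-1)(2-t),
$$
used for $t\ge2$ and $t\le2$ respectively. Therefore $\tau-v\ge\frac67(\tau-c)$, and taking expectations gives the constant $7/6$.

For optimality, let $G$ be uniform on four values, and let $Y\sim\mathrm{Bern}(\epsilon)$ be independent of $G$. Then $\xi_l'=0$ and $\xi_u'=1$. As $\epsilon\to0$, Proposition 2.3 gives $v\sim\epsilon/4$, so $\xi^*\to3/4$. Meanwhile $c\le a_1^2+a_2^2$ gives $\xi_c\ge7/8$. Both constants are attained in the limit. ∎

### A.3 Proof of Theorem 2.2

*The ordering.* By [8], $0\le c\le s\le v$. For matrices as in [4], [6] gives $\|A_g+A_h\|\ge\|q_g^N+\check q_h^N\|$. Equivalently, $\operatorname{tr}(A_gA_h)/N\ge\langle q_g^N,\check q_h^N\rangle$. Expanding $\|\sum_gA_g\|^2$ and letting $N\to\infty$ yields
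$$
s\ge\sum_ga_g^2+\sum_{g\ne h}\langle q_g,\check q_h\rangle.\tag*{[13]}
$$
Applying the decreasing map $\Xi$ proves the first chain.

*Reduction to zero sums.* Fix $N$, and take a minimizer $(A_g)$ in [4], which exists by compactness. Let $S=\sum_gA_g$. Conjugate one $A_g$ by $e^{\epsilon K}$, with $K$ skew-Hermitian. Differentiating at $\epsilon=0$ gives $\operatorname{tr}(K[A_g,S])=0$, and choosing $K=[A_g,S]^*$ shows that $[A_g,S]=0$. This is the usual description of the critical points of the squared norm of a moment map (Kirwan, 1984).

Each eigenspace $V_b$ of $S$ is therefore invariant under every $A_g$. Let $\theta_b$ be its eigenvalue, and let $\omega_b=\dim(V_b)/N$. Write the restriction of $A_g$ to $V_b$ as $m_{gb}I+A_{gb}$ with $\operatorname{tr}A_{gb}=0$. Then
$$
\sum_gm_{gb}=\theta_b,\qquad\sum_gA_{gb}=0,\qquad\sum_b\omega_b\theta_b^2=s_N .
$$

*Rounding.* Choose $b$ with probability $\omega_b$. Given $b$, use the coupling supplied by Lemma A.4 for $(A_{gb})_g$, and add $m_{gb}$ to coordinate $g$. This produces a coupling with quantile functions $q_g^N$. Therefore
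$$
v(q^N)\le s_N+\frac19\sum_b\omega_b\Big(\sum_g\|A_{gb}\|\Big)^2.\tag*{[14]}
$$
The Euclidean vector $y_g=(\sqrt{\omega_b}\,m_{gb},\sqrt{\omega_b}\,\|A_{gb}\|)_b$ has length $\|q_g^N\|\le a_g$. The triangle inequality gives
$$
s_N+\sum_b\omega_b\Big(\sum_g\|A_{gb}\|\Big)^2=\Big|\sum_gy_g\Big|^2\le\Big(\sum_ga_g\Big)^2 .
$$
Combining this with [14], using $s_N\le s$ and letting $N\to\infty$, we obtain
$$
v\le\frac89s+\frac19\Big(\sum_ga_g\Big)^2\le\frac89s+\frac19\tau.\tag*{[15]}
$$
Taking expectations gives [5]. Since $\xi_l'\ge0$, it follows that $\xi^*\ge\frac89\xi_s$.

*Three genotypes.* The second part of Lemma A.4 lets us replace $(\sum_g\|A_{gb}\|)^2$ in [14] by $\|\sum_g\lambda(A_{gb})\|^2$. The quantity $s_N+\sum_b\omega_b\|\sum_g\lambda(A_{gb})\|^2$ is the second moment of the sum under the coupling that is comonotonic given $b$. It is at most the fully comonotonic value $\|\sum_gq_g^N\|^2$. Hence $v\le\frac89s+\frac19\|\sum_gq_g\|^2$, which gives [5] with $\xi_l$.

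*Optimality.* In Example 3.3 we have $q=(h,h,h)$ with $\check h=-h$. This point is the average of the three permutations of $(\frac32h,\frac32h,0)$, and $v$ vanishes at each of them. Every convex $f\le v$ therefore satisfies $f(q)\le0$. Thus $\Xi(f)\ge1=\frac98\xi^*$. ∎

### A.4 General genotype spaces

Let $\mathcal G\subseteq\mathbb R^d$ be Borel, and let the potential outcomes be jointly measurable. Write $p$ for the law of $G$ given $X$. Sums over genotypes in [2] and in the earlier bounds become integrals.

Take nested finite partitions $\mathcal P_m$ that generate the Borel sets. Let $C_m(g)$ be the cell containing $g$, and put
$$
q_C=\int_C(F_g^{-1}-\mu_g)\,p(dg),\qquad q^{(m)}=(q_C)_{C\in\mathcal P_m}.
$$
Refinement cannot increase $v(q^{(m)})$ or $s(q^{(m)})$, because subcells may share one uniform variable or one eigenbasis. Define $v$ and $s$ as the limits.

To define $c$, use the two atoms of $p$ with the largest $a_g$, taking zero functions for missing atoms. Replace the remaining sum by the integral over the rest of $\mathcal G$. Let $\delta$ be the sum of $a_g^2$ over the other atoms.

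We first check that $\xi^*=\Xi(v)$. Models that are comonotonic within cells give $\xi^*\ge\Xi(v(q^{(m)}))$, and this tends to $\Xi(v)$ by dominated convergence. Conversely, take any model and condition on $X$. Let $Z(g)=Y(g)-\mu_g$, and let $Z_C$ be its $p$-average over $C$. Passing to quantile functions is an $L^2$ contraction, so martingale convergence gives
$$
\sum_{C\in\mathcal P_m}\|q_C-p(C)F_{Z_C}^{-1}\|\le\int\|Z(g)-Z_{C_m(g)}\|_{L^2}\,p(dg)\longrightarrow0 .
$$
Since $\sum_Cp(C)Z_C=\int Z\,dp$, Lemma A.1 yields $v\le\operatorname{Var}(\int Z\,dp)$. Hence $\xi^*\le\Xi(v)$.

Inequality [15] passes to the limit because $(\sum_C\|q_C\|)^2\le\tau$. The right side of [13] for $q^{(m)}$ is at least the quantity defining $\xi_u$, because it uses comonotonic instead of countermonotonic covariances within cells. So $\xi_s\le\xi_u$.

Finally, apply [8] to the cells containing the two chosen atoms. The corresponding $c_{ij}$ tends to $c$. By Cauchy–Schwarz, the sum of $\|q_C\|^2$ over the other cells is at most $\int p(C_m(g))\sigma_g^2\,p(dg)$, where the integral excludes the two atoms. This tends to $\delta$ by dominated convergence. Thus $c\le s\le v\le c+\delta$. The numerical estimates in the proof of Proposition 2.1 apply unchanged to countably many atoms. Proposition 2.1 and Theorem 2.2 therefore hold for general $\mathcal G$. ∎
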